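# The Regularizer Determines the Cost of Privacy in Heavy-tailed Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing bounds for heavy-tailed (HT) differentially private stochastic convex optimization (DP-SCO) with a non-differentiable regularizer (NDR) grow polynomially with the dimension $d$. They are regarded as optimal because they match a lower bound for the unregularized problem. We show that the optimal excess loss depends on the shape of the regularizer near the solution, and we identify this dependence. For every convex regularizer and every moment order $k\ge2$, we prove upper and lower bounds in terms of one local, multiscale width. The bounds agree up to logarithmic rescaling and the rate of a one-dimensional problem, and the upper bound needs only $n$ gradient evaluations. We also give an explicit forward-backward method with $n$ gradient evaluations whose excess loss has no logarithmic factor and has an effective dimension in place of $d$. For the elastic net, the group LASSO and the nuclear norm, this method is minimax optimal up to absolute constants. For the elastic net, the rate is dimension-free.

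## 1 Introduction

In regularized DP-SCO we receive $n$ i.i.d. samples from an unknown distribution $\mathcal P$ and must privately solve

$$\min_{x\in\mathcal X}\ \mathcal F(x):=F(x)+g(x),\qquad F(x):=\mathbb E_{s\sim\mathcal P}f(x;s).\tag{1}$$

Here $\mathcal X\subset\mathbb R^d$ is compact and convex, the **fidelity** $f$ is $L$-smooth, $F$ is $\omega$-strongly convex, and the **regularizer** $g$ is convex and public. Let $x^*$ be the minimizer and $\kappa:=L/\omega$. An output is judged by its **excess population loss (EPL)** $\Delta(x):=\mathcal F(x)-\mathcal F(x^*)$.

In the HT setting, the gradient norms have only bounded moments $G_2^2$ and $G_k^k$. For $g=0$, the benchmark under $\rho$-concentrated differential privacy ($\rho$-CDP) is

$$\frac{G_2^2}{\omega n}+\frac{G_k^2}{\omega}\Big(\frac{\sqrt d}{n\sqrt\rho}\Big)^{2-2/k}\tag{2}$$

(Lowy & Razaviyayn, 2023; Asi et al., 2024). For Lipschitz $g$, Theorem 3 of the NDR-HT paper (Anonymous) states a bound of the order of (2) with $k=2$, up to logarithms, using $O(n\log n)$ gradient evaluations. It assumes $\omega>1$ and bounded iterates.

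That bound can only worsen as the regularizer gets stronger. However, a kink of $g$ at $x^*$ absorbs noise, so (2) need not be the right benchmark for (1). Heavy tails make the right one harder to find, because different directions can call for different clipping thresholds, and these directions depend on the unknown $x^*$.

**Table 1:** $\rho$-CDP methods for $k=2$ and $G_2=\omega=1$. The NDR-HT row also hides its dependence on $g$, $\mathcal X$ and a contraction factor. The theorems below give the conditions on $n$.

| Method | NDR | EPL | Gradient evaluations |
|---|---|---|---|
| PLLS (Asi et al., 2024) | No | $\frac1n+\frac{\sqrt d}{n\sqrt\rho}$, with constant probability | $\max(n^2,n^3\rho/d)$ |
| NCSGD (Lowy & Razaviyayn, 2023) | No | $\frac1n+\frac{\sqrt{d\kappa\log n}}{n\sqrt\rho}$ | $n$ |
| NDR-HT, as stated | Lipschitz | $\frac1n+\frac{\sqrt{d\log(n\sqrt\rho)}}{n\sqrt\rho}$ | $n\log n$ |
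| **Theorem 2** | Any | $\frac1n+\frac{\sqrt{d_0}}{n\sqrt\rho}$, effective dimension $d_0\le d$ | $n$ |
| **Theorem 3** | Any | local width $\mathcal W$, matched by Theorem 4 | $n$ |

Our contributions are the following.

**1.** We define a local width $\mathcal W$ and show that it characterizes the EPL for every regularizer and every $k\ge2$, up to logarithmic rescaling and a one-dimensional term (Theorems 3 and 4). The upper bound uses one pass over the data and needs no knowledge of the structure of $x^*$. Its update rule comes from a minimax theorem and is not claimed to run in polynomial time.

**2.** We give an explicit method with $n$ gradient evaluations and $O(\sqrt\kappa\log n)$ proximal steps that attains (2) with an effective dimension in place of $d$ (Theorem 2). It needs neither $\omega>1$, nor bounded iterates as a hypothesis, nor a Lipschitz $g$.

**3.** We determine the minimax rate up to absolute constants for three standard NDRs (Theorem 5). For $g=\lambda\|\cdot\|_1$, the dimension in (2) becomes $\min\{d,G_k^2/\lambda^2\}$.

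## 2 Preliminaries and Related Works

### 2.1 Preliminaries

Norms are Euclidean unless marked otherwise, and $Z\sim\mathcal N(0,I_d)$. The map $\Pi_R$ is the projection onto the centered ball of radius $R$. The symbols $c$, $\lesssim$ and $\asymp$ involve absolute constants only. We take $n\ge2$ and put $N:=\lceil\log_2n\rceil$.

**Definition 1** (Bun & Steinke, 2016). An algorithm $\mathcal A$ is $\rho$-CDP if $D_\alpha(\mathcal A(\mathcal D)\|\mathcal A(\mathcal D'))\le\alpha\rho$ for all $\alpha>1$ and all data sets differing in one sample. Here $D_\alpha$ is the Rényi divergence.

**Lemma 1** (Bun & Steinke, 2016).

1. *$D_\alpha(\mathcal N(a,\sigma^2I)\|\mathcal N(a',\sigma^2I))=\alpha\|a-a'\|^2/(2\sigma^2)$.*
2. *The Rényi divergence between two sequences of adaptive releases is at most the sum of the worst-case conditional divergences of the releases.*
3. *If $\mathcal A$ is $\rho$-CDP and $\mathcal D,\mathcal D'$ differ in $j$ samples, then $\mathrm{KL}(\mathcal A(\mathcal D)\|\mathcal A(\mathcal D'))\le j^2\rho$.*

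**Assumption 1** ($k$-heavy tails). For a real $k\ge2$ and known $G_2\le G_k$, we have $\mathbb E\|\nabla f(x;s)\|^j\le G_j^j$ for all $x\in\mathcal X$ and $j\in\{2,k\}$.

This is weaker than the usual assumption, which has the supremum over $x$ inside the expectation. It implies that clipping at $C$ biases a gradient by at most $G_k^k/C^{k-1}$.

### 2.2 Related Works

HT DP-SCO was developed by Wang et al. (2020) and Kamath et al. (2022). NCSGD attains (2) in one pass with $d\kappa\log n$ in place of $d$. PLLS removes this loss at the price of at least $n^2$ gradient evaluations. Asi et al. (2024) also give a near-linear-time method for smooth losses under approximate privacy, extending the Lipschitz results of Feldman et al. (2020). Lowy (2026a; 2026b) settles the pure and user-level problems up to logarithms. All of these rates are polynomial in $d$.

Xie et al. (2025) and NDR-HT allow a regularizer in the HT setting. The step size of NDR-HT is $O(1/n)$, so its contraction factor is not bounded away from one. Table 1 nevertheless treats that factor as a constant.

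The closest geometric results assume bounded gradients or bounded data. Talwar et al. (2014) replace $\sqrt d$ by the Gaussian width of the whole constraint set. Kumar & Deisenroth (2019) use the width of the dual ball of a regularizing norm. Błasiok et al. (2019) use chaining for private query release. Asi & Duchi (2020) study instance optimality under privacy. Our width is local to $x^*$, and it pairs each noise scale with a different information budget to account for the tails.

Several of our tools are borrowed:

- Gaussian distances to subdifferentials and localized widths come from denoising (Amelunxen et al., 2014; Chatterjee, 2014; Oymak & Hassibi, 2016).
- Scheme (4) is a variant of the method of Ghadimi & Lan (2012).
- Splitting a gradient into an anchor and a difference follows Frostig et al. (2015). Asi et al. (2021) exploit the low sensitivity of such differences.
- Analyzing a posterior rule and then applying minimax duality follows Russo & Van Roy (2016) and Bubeck et al. (2015).
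- The lower bound uses the rare outliers of Barber & Duchi (2014) and an information inequality in the style of Russo & Zou (2016).

## 3 Methodology

Assumption 1 and the next two assumptions hold throughout. A pair $(f,\mathcal P)$ satisfying them is an *instance*.

**Assumption 2.** The function $g$ is proper, lower semicontinuous, convex, and finite somewhere on $\mathcal X$.

**Assumption 3.** For almost every $s$, $f(\cdot;s)$ is $L$-smooth on $\mathcal X$. The function $F$ is $\omega$-strongly convex on $\mathcal X$, and $\nabla F=\mathbb E\nabla f(\cdot;s)$.

These conditions cover the model of NDR-HT, whose fidelity is smooth and strongly convex. They imply $\|\nabla F\|\le G_2$ and $\operatorname{diam}\mathcal X\le2G_2/\omega$.

Let $h$ equal $g$ on $\mathcal X$ and $+\infty$ elsewhere. Algorithm 1 uses $\operatorname{prox}_{\eta h}(v):=\arg\min_x\{\eta h(x)+\frac12\|x-v\|^2\}$, which does not involve the data. If $g$ is a norm and $\mathcal X$ is a centered ball, this map is $\operatorname{prox}_{\eta g}$ followed by projection (Yu, 2013).

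### 3.1 Non-private Setting

We first measure how much noise the regularizer absorbs. Define

$$D_0(x):=h(x)-h(x^*)+\langle\nabla F(x^*),x-x^*\rangle,\qquad D(x):=D_0(x)+\tfrac\omega2\|x-x^*\|^2,$$

$$\psi(u):=\sup_x\{\langle u,x-x^*\rangle-D(x)\}.$$

Optimality of $x^*$ and strong convexity give $0\le D_0\le D\le\Delta$. The convex function $\psi$ prices a gradient error $u$. It depends on the instance only through $\mu:=\omega x^*-\nabla F(x^*)$.

**Definition 2** (Effective dimension). Let $\mathcal K:=\{u:|\langle u,x-x^*\rangle|\le D_0(x)\text{ for all }x\}$, the symmetric part of $\nabla F(x^*)+\partial h(x^*)$. The effective dimension at scale $\nu>0$ is
$$\delta(\nu):=\mathbb E\operatorname{dist}^2(Z,\mathcal K/\nu).$$

The set $\mathcal K$ is closed, convex and symmetric. Hence $\delta$ is nondecreasing and at most $d$.

**Definition 3** (Local HT width). Let $\mathcal U_H$ be the class of random vectors $U$ with $\|U\|^2\le H$ almost surely and $\mathbb E\varphi(U)\le\mathbb E\varphi(Z)$ for every convex $\varphi:\mathbb R^d\to\mathbb R$. For $a>0$, put

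$$\tau(H):=\frac{G_k}{\sqrt H}\Big(\frac{\sqrt H}{n\sqrt\rho}\Big)^{1-1/k},\qquad \mathcal W(a):=\sup_{1\le H\le n^2\rho}\ \sup_{U\in\mathcal U_H}\mathbb E\,\psi\big(a\,\tau(H)\,U\big).\tag{3}$$

One may read $\tau(H)$ as the noise per coordinate of an $H$-dimensional private HT problem. The class $\mathcal U_H$ describes the parts of a Gaussian vector that have size $H$. The function $\mathcal W$ is nondecreasing.

**Proposition 1.** *We have $0\le\psi(u)\le\operatorname{dist}^2(u,\mathcal K)/(2\omega)\le\|u\|^2/(2\omega)$. If $d_0\ge\max\{1,\delta(a\tau(1))\}$, then*
$$\mathcal W(a)\le\frac{a^2G_k^2}{2\omega}\Big(\frac{\sqrt{d_0}}{n\sqrt\rho}\Big)^{2-2/k}.$$

See Appendix A.1 for the proof. We next analyze two ways of using inexact gradients. The first is accelerated forward-backward splitting. Let $\gamma:=1/(2\sqrt\kappa)$, $\eta:=2\gamma/\omega$ and $T:=\lceil3/\gamma\rceil$. Start at $z_0=x_0\in\operatorname{dom}h$ and, for $0\le t<T$, set

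$$\begin{aligned}y_t&=\frac{x_t+\gamma z_t}{1+\gamma},& w_t&=(1-\gamma)z_t+\gamma y_t,\\ z_{t+1}&=\operatorname{prox}_{\eta h}(w_t-\eta v_t),& x_{t+1}&=(1-\gamma)x_t+\gamma z_{t+1}.\end{aligned}\tag{4}$$

**Proposition 2.** *For arbitrary vectors $v_t$, let $e_t:=v_t-\nabla F(y_t)$, $\pi_t:=\gamma(1-\gamma)^{T-1-t}$ and*
$$S_t:=\tfrac\omega4\|y_t-x^*\|^2+\tfrac\omega4\|w_t-y_t\|^2+\tfrac\omega{8\gamma}\|z_{t+1}-w_t\|^2.$$
*Then*
$$\Lambda:=\max\Big\{\Delta(x_T),\sum_t\pi_tD_0(z_{t+1})\Big\}\le\frac{\Delta(x_0)}8-\sum_t\pi_t\big(S_t+\langle e_t,z_{t+1}-x^*\rangle\big).$$

See Appendix A.2 for the proof. The second way is to follow the posterior mean of $x^*$. Let the instance $\iota$ be drawn from a finitely supported prior, and let $\mathcal G$ be a sigma-algebra. Let $\iota'$ be a conditionally independent copy of $\iota$ given $\mathcal G$. Subscripts indicate the instance, which is $\iota$ by default. Put

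$$\bar x:=\mathbb E[x^*\mid\mathcal G],\qquad \tilde F:=F-\tfrac\omega2\|\cdot\|^2,\qquad\Phi(\mathcal G):=\mathbb E[\tilde F(\bar x)-\tilde F(x^*)].$$

**Proposition 3.** *We have*
$$\mathbb E\Delta(\bar x)\le\Phi(\mathcal G),\qquad\omega\,\mathbb E\|x^*-\bar x\|^2\le\mathbb ED_{\iota'}(x^*)\le\Phi(\mathcal G).\tag{5}$$
*If $y\in\mathcal X$ and an integrable $v$ are $\mathcal G$-measurable, then*
$$\Phi(\mathcal G)\le\mathbb E\langle v-\nabla F(y),x^*-\bar x\rangle+\tfrac L2\mathbb E\|\bar x-y\|^2.\tag{6}$$

See Appendix A.3 for the proof.

### 3.2 Private Setting

Both algorithms access the data only through releases of the form

$$\mathsf M_\rho(\phi;\mathcal B,R):=\frac1{|\mathcal B|}\sum_{s\in\mathcal B}\Pi_R\phi(s)+\frac{\sqrt2R}{|\mathcal B|\sqrt\rho}Z,$$

with a new $Z$ each time. Each stage spends one large batch on an anchor gradient and several small batches on gradient differences. The noise in the differences shrinks as the iterates converge.

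---

**Algorithm 1:** Anchored forward-backward splitting

**Require:** $d_0\ge1$. Set $C=G_k(n\sqrt\rho/\sqrt{d_0})^{1/k}$ and $\phi_x(s)=\Pi_C\nabla f(x;s)$. Let $x_0$ minimize $h$.

For $j=N,N-1,\dots,1$:

1. Set $B=\lfloor n(j^{-2}+N^{-1})/(9T)\rfloor$. Take a fresh batch $\mathcal B$ of size $TB$ and fresh batches $\mathcal B_0,\dots,\mathcal B_{T-1}$ of size $B$.
2. Release $Y=\mathsf M_\rho(\phi_{x_0};\mathcal B,C)$.
3. Run (4) with $v_t=Y+\mathsf M_\rho(\phi_{y_t}-\phi_{x_0};\mathcal B_t,R_t)$, where $R_t=\min\{2C,L\|y_t-x_0\|\}$.
4. Replace $x_0$ by $x_T$.

**Ensure:** $\hat x=x_0$.

---

Algorithm 2 releases the anchor gradient at all clipping scales. A *rule* is a possibly randomized map from past releases to points of $\operatorname{dom}h$.

---

**Algorithm 2:** Multiscale anchors

**Require:** A rule. Set $T'=\lceil4\kappa\rceil$, $B=\lfloor n/(3T'N)\rfloor$ and $I=\lfloor\log_2(n\sqrt\rho)\rfloor$. Set $C_{-1}=0$ and $C_i=2^{i/k}G_k$ for $0\le i\le I$.

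Repeat $N$ times:

1. Take a fresh batch $\mathcal B$ of size $T'B$ and fresh batches $\mathcal B_0,\dots,\mathcal B_{T'-1}$ of size $B$. The rule chooses $y_0$.
2. For $0\le i\le I$, release $Y_i=\mathsf M_{\rho/(I+1)}(\phi_i;\mathcal B,C_i)$, where $\phi_i(s)=(\Pi_{C_i}-\Pi_{C_{i-1}})\nabla f(y_0;s)$.
3. For $0\le t<T'$, let the rule choose $y_t$ if $t\ge1$, and release
$$A_t=\mathsf M_\rho\big(\nabla f(y_t;\cdot)-\nabla f(y_0;\cdot);\mathcal B_t,L\|y_t-y_0\|\big).$$

**Ensure:** A point $\hat x$ chosen by the rule.

---

**Theorem 1.** *Whenever the batches are nonempty, Algorithms 1 and 2 are $\rho$-CDP on all data sets and evaluate at most $n$ sample gradients.*

See Appendix A.4 for the proof. We now bound the EPL of the explicit method.

**Theorem 2.** *Let $M:=208TN\asymp\sqrt\kappa\log n$ and $\bar\delta:=\delta(M\tau(d_0))\le d$. Suppose that $n\ge M$ and that one of the following holds:*

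*(a) $d_0\ge\sqrt\kappa\,\bar\delta$;*

*(b) $d_0\ge\bar\delta$ and $n\sqrt\rho\ge M\kappa^{3/4}\sqrt{\bar\delta}$.*

*Then Algorithm 1 satisfies*
$$\mathbb E\Delta(\hat x)\lesssim\frac{G_2^2}{\omega n}+\frac{G_k^2}{\omega}\Big(\frac{\sqrt{d_0}}{n\sqrt\rho}\Big)^{2-2/k}.$$

See Appendix A.5 for the proof. The theorem is useful even when $g$ has no structure. Case (b) with $d_0=d$ gives exactly (2). Case (a) with $d_0=d\sqrt\kappa$ improves the factor $d\kappa\log n$ of NCSGD to $d\sqrt\kappa$.

Our main result removes the parameter $d_0$ and attains the local width.

**Theorem 3.** *Let $\rho\le1$ and $n\sqrt\rho\ge160\kappa^{3/2}N\sqrt d$. There is a rule, depending only on $(\mathcal X,g,\omega,L,k,G_2,G_k,n,\rho)$, with which Algorithm 2 satisfies on every instance*
$$\mathbb E\Delta(\hat x)\le\mathcal W(400N^{5/2})+\frac c\omega\Big(\frac{N^2G_2^2}n+\tau(1)^2\Big).\tag{7}$$
*Here $\mathcal W$ is the width of that instance.*

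See Appendix A.6 for the proof. Up to the factor $N^2$, the last term is (2) with $d=1$. For fixed $\kappa$, the condition on $n$ is within a logarithm of the condition that (2) be nontrivial.

For the lower bound, fix any instance, with its $\mu$ and $\mathcal W$. Consider the fidelity

$$f(x;s)=\tfrac\omega2\|x\|^2-\langle\mu+s,x\rangle,\qquad s\in\mathbb R^d.\tag{8}$$

For $\|u\|\le G_k$, let $\mathcal P_u$ give $s=u/p$ with probability $p=(\|u\|/G_k)^{k/(k-1)}$, and $s=0$ otherwise. Under $\mathcal P_0$, the solution and the width are those of the fixed instance. Under each $\mathcal P_u$ we have $\mathbb Es=u$ and $\mathbb E\sup_{x\in\mathcal X}\|\nabla f(x;s)\|^k\le(4G_k)^k$. Write $\Delta_u$ for the EPL under $\mathcal P_u$.

**Theorem 4.** *Let $n^{-2}\le\rho\le1$. For every regularizer and every $\rho$-CDP algorithm,*
$$\sup_{1\le H\le n^2\rho}\ \sup_{U\in\mathcal U_H}\mathbb E\Delta_u(\hat x)\ \ge\ \frac1N\Big(\mathcal W(1/16)-\frac{\tau(1)^2}{512\,\omega}\Big),$$
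*where $u=\tau(H)U/16$ and the data are drawn from $\mathcal P_u$.*

See Appendix A.7 for the proof. That appendix also shows that, under each of these priors, the perturbed instances have average width at most $\frac12\mathcal W(1/8)+\frac12\mathcal W(2a)$ at scale $a$. Thus Theorem 3, applied with moment bounds $4G_k$, bounds the same local Bayes risks from above in terms of the same function $\mathcal W$. Since $\tau(H)$ is proportional to $n^{-(1-1/k)}$, the difference between the two arguments of $\mathcal W$ corresponds to a polylogarithmic factor in sample size.

## 4 Examples

We evaluate the bounds analytically and report no numerical experiments.

**Elastic net, group LASSO and nuclear norm.** View $x$ as a $d_1\times d_2$ matrix, so that $d=d_1d_2$. Let $g$ be $\lambda$ times the sum of the column norms, or $\lambda$ times the nuclear norm with $d_2\le d_1$. The first choice with $d_1=1$ is the $\ell_1$ penalty of the elastic net. Take $G_2=G_k=G$ and define

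$$d_\lambda:=d_1\min\{d_2,G^2/\lambda^2\},\qquad\epsilon:=\Big(\frac{\sqrt{d_\lambda}}{n\sqrt\rho}\Big)^{1-1/k}.$$

**Theorem 5.** *Let $\mathcal X$ be the centered ball of radius $G/(4\omega)$. Suppose that $0<\lambda\le G/8$, $\rho\le1$ and $7M\kappa^{3/4}\sqrt{1+\log d}\;\epsilon\le1$. Then*
$$\inf_{\rho\text{-CDP algorithms}}\ \sup_{\text{instances}}\ \mathbb E\Delta(\hat x)\asymp\frac{G^2}\omega\Big(\frac1n+\epsilon^2\Big).$$
*Algorithm 1 with $d_0=10d_\lambda$ attains this rate. The upper bound holds on every centered ball.*

See Appendix A.8 for the proof. For the elastic net with $k=2$, the factor $\sqrt{d\log(n\sqrt\rho)}$ of NDR-HT becomes $\min\{\sqrt d,G/\lambda\}$. With the other parameters fixed, $d$ may be exponential in a power of $n$.

**A case where several thresholds help.** Let $k=2$ and $g(x)=\frac{\omega\sqrt d}2\sum_{j\ge2}x_j^2$. Then $\psi(u)\le(u_1^2+\|u\|^2/\sqrt d)/(2\omega)$. Every $U\in\mathcal U_H$ has $\mathbb EU_1^2\le1$ and $\mathbb E\|U\|^2\le\min\{H,d\}$. Hence
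$$\mathcal W(a)\le\frac{a^2G_2^2}{\omega n\sqrt\rho},$$
and (7) is dimension-free. With the same bound on $\psi$, balancing bias against noise at a single threshold gives a bound of order $d^{1/4}G_2^2/(\omega n\sqrt\rho)$.

## 5 Conclusions and Future Works

The cost of privacy in regularized HT DP-SCO is governed by a local width of the regularizer, and $n$ gradient evaluations suffice to attain it. For standard NDRs, an explicit method attains the exact minimax rate, which can be polynomially smaller than (2).

Three limitations remain. The rule in Theorem 3 is not known to be efficiently computable. The logarithmic gap between Theorems 3 and 4 lies partly inside $\mathcal W$, which can grow steeply. Finally, we eliminate $\kappa$ from the EPL only when $n$ exceeds a threshold polynomial in $\kappa$. Below that threshold, slower methods such as PLLS can have smaller bounds.

## References

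- Amelunxen, Lotz, McCoy, Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.
- Anonymous. Non-differentiable regularization for heavy-tailed differentially private stochastic convex optimization. Manuscript.
- Asi, Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
- Asi, Feldman, Koren, Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.
- Asi, Liu, Tian. Private stochastic convex optimization with heavy tails: near-optimality from simple reductions. arXiv:2406.02789, 2024.
- Barber, Duchi. Privacy and statistical risk: formalisms and minimax bounds. Preprint, 2014.
- Błasiok, Bun, Nikolov, Steinke. Towards instance-optimal private query release. SODA, 2019.
- Bubeck, Dekel, Koren, Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
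- Bun, Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.
- Feldman, Koren, Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.
- Frostig, Ge, Kakade, Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.
- Ghadimi, Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM Journal on Optimization*, 2012.
- Kamath, Liu, Zhang. Improved rates for differentially private stochastic convex optimization with heavy-tailed data. ICML, 2022.
- Kumar, Deisenroth. Differentially private empirical risk minimization with sparsity-inducing norms. arXiv:1905.04873, 2019.
- Lowy. Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026a.
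- Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460, 2026b.
- Lowy, Razaviyayn. Private stochastic optimization with large worst-case Lipschitz parameter. ALT, 2023.
- Oymak, Hassibi. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 2016.
- Russo, Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- Russo, Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- Talwar, Thakurta, Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417, 2014.
- Wang, Xiao, Devadas, Xu. On differentially private stochastic convex optimization with heavy-tailed data. ICML, 2020.
- Xie, Pietrosanu, Liu, Tu, Jiang, Kong. Differentially private regularized stochastic convex optimization with heavy-tailed data. *Statistica Sinica*, 2025.
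- Yu. On decomposing the proximal map. NeurIPS, 2013.

## A Appendix

### A.1 Proof of Proposition 1

Taking $x=x^*$ gives $\psi\ge0$. For $u_0\in\mathcal K$,
$$\langle u,x-x^*\rangle-D(x)\le\langle u-u_0,x-x^*\rangle-\tfrac\omega2\|x-x^*\|^2\le\frac{\|u-u_0\|^2}{2\omega}.$$
This proves the first claim.

Let $U\in\mathcal U_H$ and $\sigma=a\tau(H)\le a\tau(1)$. The two defining properties of $\mathcal U_H$ give $\mathbb E\psi(\sigma U)\le\sigma^2\min\{H,\delta(\sigma)\}/(2\omega)$. The function $\tau(H)$ decreases and $H\tau(H)^2$ increases. Therefore $\tau(H)^2\min\{H,d_0\}\le d_0\tau(d_0)^2$, which proves the second claim. ∎

### A.2 Proof of Proposition 2

All iterates lie in $\operatorname{dom}h$. Let $\ell_t(x)=F(y_t)+\langle\nabla F(y_t),x-y_t\rangle$. By (4), $x_{t+1}-y_t=\gamma(z_{t+1}-w_t)$. Also $L\gamma^2=\omega/4$. Smoothness and convexity thus give
$$F(x_{t+1})\le(1-\gamma)F(x_t)+\gamma\ell_t(z_{t+1})+\tfrac\omega8\|z_{t+1}-w_t\|^2.$$
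Strong convexity gives
$$\ell_t(z_{t+1})\le F(x^*)-\tfrac\omega2\|y_t-x^*\|^2+\langle v_t-e_t,z_{t+1}-x^*\rangle.$$
Optimality of the proximal step gives
$$\gamma\big[\langle v_t,z_{t+1}-x^*\rangle+h(z_{t+1})-h(x^*)\big]\le\tfrac\omega4\big(\|w_t-x^*\|^2-\|z_{t+1}-x^*\|^2-\|z_{t+1}-w_t\|^2\big).$$
Expanding the square and using $w_t-y_t=(1-\gamma)(z_t-y_t)$ gives
$$\|w_t-x^*\|^2\le(1-\gamma)\|z_t-x^*\|^2+\gamma\|y_t-x^*\|^2-\gamma\|w_t-y_t\|^2.$$

Set $\bar h_0=h(x_0)$, $\bar h_{t+1}=(1-\gamma)\bar h_t+\gamma h(z_{t+1})$ and
$$P_t=F(x_t)+\bar h_t-\mathcal F(x^*)+\tfrac\omega4\|z_t-x^*\|^2.$$
The four inequalities combine to
$$P_{t+1}\le(1-\gamma)P_t-\gamma\big(S_t+\langle e_t,z_{t+1}-x^*\rangle\big).$$
Unroll this recursion, using $P_0\le\frac32\Delta(x_0)$ and $\frac32(1-\gamma)^T\le\frac32e^{-3}<\frac18$.

It remains to show $P_T\ge\Lambda$. The point $x_T$ is a convex combination of $x_0,z_1,\dots,z_T$ with weight $\pi_t$ on $z_{t+1}$, and $\bar h_T$ is the same combination of their $h$-values. Convexity of $h$ gives $P_T\ge\Delta(x_T)$. The bounds $F(x_T)-F(x^*)\ge\langle\nabla F(x^*),x_T-x^*\rangle$ and $D_0(x_0)\ge0$ give $P_T\ge\sum_t\pi_tD_0(z_{t+1})$. ∎

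### A.3 Proof of Proposition 3

Let $\tilde h=h+\frac\omega2\|\cdot\|^2$, so that $\mathcal F=\tilde F+\tilde h$ on $\mathcal X$. Jensen's inequality gives $\mathbb E\tilde h(\bar x)\le\mathbb E\tilde h(x^*)$. Hence $\mathbb E\Delta(\bar x)\le\Phi(\mathcal G)$.

Let $x'$ be the minimizer for $\iota'$. We have $D(x')=\tilde h(x')-\tilde h(x^*)+\langle\nabla\tilde F(x^*),x'-x^*\rangle$. The pair $(\iota,\iota')$ is exchangeable, and $\mathbb E[x'\mid\mathcal G,\iota]=\bar x$. Since $\tilde F$ is convex,
$$\mathbb ED_{\iota'}(x^*)=\mathbb ED(x')=\mathbb E\langle\nabla\tilde F(x^*),\bar x-x^*\rangle\le\Phi(\mathcal G).$$
Also $\mathbb ED(x')\ge\frac\omega2\mathbb E\|x'-x^*\|^2=\omega\mathbb E\|x^*-\bar x\|^2$. This proves (5).

Smoothness and convexity give
$$\tilde F(\bar x)-\tilde F(x^*)\le\langle\nabla F(y)-\omega y,\bar x-x^*\rangle+\tfrac L2\|\bar x-y\|^2.$$
The vector $v-\omega y$ is $\mathcal G$-measurable, so $\mathbb E\langle v-\omega y,\bar x-x^*\rangle=0$. Taking expectations and subtracting this identity proves (6). ∎

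### A.4 Proof of Theorem 1

Fix two neighboring data sets, and treat the random seed of the rule as a first release. Given the past releases, a release that does not use the changed sample has the same law under both data sets.

A release $\mathsf M_{\rho'}$ that uses the changed sample has sensitivity $2R/|\mathcal B|$. Its conditional divergence is therefore at most $\alpha\rho'$, and it is zero if $R=0$. Each sample enters at most one release with budget $\rho$, or $I+1$ releases with budget $\rho/(I+1)$. Lemma 1 gives $\rho$-CDP.

A stage with anchor batch size $m$ uses $2m$ samples and $3m$ gradients. Algorithm 1 thus uses at most $\frac n3(\frac{\pi^2}6+1)\le n$ gradients. Algorithm 2 uses $3T'BN\le n$. ∎

### A.5 Proof of Theorem 2

Write $\tau=\tau(d_0)=C/(n\sqrt\rho)$. The clipping bias is at most $\sqrt{d_0}\,\tau$. Consider stage $j$ and condition on its starting point $x_0$.

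The anchor batch has size $m=TB\ge n/(18\min\{j^2,N\})$. Let $\sigma Z$ be the noise in $Y$, and let $\nu_tZ_t$ be the noise in the $t$-th difference. Then
$$\sigma\le26\min\{j^2,N\}\,\tau,\qquad\nu_t\le2T\sigma.$$
In particular, $4\sigma$ and $4\nu_t$ are at most $M\tau$.

**Splitting the error.** Write $\sigma Z=u+q$ and $\nu_tZ_t=u_t+q_t$, where $u$ and $u_t$ are the projections onto $\mathcal K/4$. Then $\mathbb E\|q\|^2\le\sigma^2\bar\delta$. Given the past, $\mathbb E\|q_t\|^2\le\nu_t^2\bar\delta$, and $q_t$ has mean zero because $\mathcal K$ is symmetric.

Since $\Pi_C$ is nonexpansive, the clipping at $R_t$ is almost surely inactive. Thus
$$e_t=(u+u_t)+b_t+\xi_t,$$
with the following two remainders:

- The vector $b_t$ is the sum of $q$, the sampling error of the anchor, and the clipping bias at $y_t$. It satisfies $\mathbb E\|b_t\|^2\le3(\sigma^2\bar\delta+G_2^2/m+d_0\tau^2)$.
- The vector $\xi_t$ is the sum of $q_t$ and the sampling error of $\mathcal B_t$. Given the past, it has mean zero and second moment at most $4G_2^2/B+\nu_t^2\bar\delta$.

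**Bounding the three parts.** Since $u+u_t\in\mathcal K/2$,
$$-\langle u+u_t,z_{t+1}-x^*\rangle\le\tfrac12D_0(z_{t+1}).$$
Young's inequality gives
$$-\langle b_t,z_{t+1}-x^*\rangle\le\tfrac6\omega\|b_t\|^2+\tfrac\omega8\big(\|z_{t+1}-w_t\|^2+\|w_t-y_t\|^2+\|y_t-x^*\|^2\big).$$
The point $w_t$ is determined by the past, so
$$-\mathbb E\langle\xi_t,z_{t+1}-x^*\rangle=-\mathbb E\langle\xi_t,z_{t+1}-w_t\rangle\le\tfrac{4\gamma}\omega\mathbb E\|\xi_t\|^2+\tfrac\omega{16\gamma}\mathbb E\|z_{t+1}-w_t\|^2.$$

Insert these bounds into Proposition 2, which also shows that $\Lambda$ is integrable. Using $\gamma\le\frac12$, $\gamma/B\le4/m$, $\sum_t\pi_t\le1$ and $\bar\delta\le d_0$, we obtain
$$\tfrac12\mathbb E\Lambda\le\tfrac18\Delta(x_0)+cj^4\mathcal E+\sum_t\pi_t\,\mathbb E\Big[\frac{4\gamma\bar\delta}\omega\nu_t^2-\frac\omega8\|y_t-x^*\|^2\Big],$$
where $\mathcal E:=(G_2^2/n+d_0\tau^2)/\omega$.

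In case (a), the bracket is at most $16\gamma T^2\bar\delta\sigma^2/\omega\lesssim\sqrt\kappa\,\bar\delta\sigma^2/\omega\lesssim j^4\mathcal E$.

In case (b), the bound $B\ge n/(18TN)$ gives $B^2\rho\ge128\kappa^{3/2}\bar\delta=256\gamma\kappa^2\bar\delta$. Moreover,
$$\nu_t^2\le\frac{4L^2}{B^2\rho}\big(\|y_t-x^*\|^2+\|x_0-x^*\|^2\big).$$
The bracket is therefore at most $\frac\omega{16}\|x_0-x^*\|^2\le\frac18\Delta(x_0)$.

**Combining the stages.** In both cases, $\mathbb E\Delta(x_T)\le\frac12\Delta(x_0)+cj^4\mathcal E$. The initial point $x_0$ minimizes $h$, so its EPL is at most
$$F(x_0)-F(x^*)\le G_2\|x_0-x^*\|-\tfrac\omega2\|x_0-x^*\|^2\le\frac{G_2^2}{2\omega}.$$
Hence $\mathbb E\Delta(\hat x)\le2^{-N}G_2^2/(2\omega)+c\,\mathcal E\sum_j2^{1-j}j^4\lesssim\mathcal E$. ∎

### A.6 Proof of Theorem 3

**Step 1: reduction to a prior.** Fix $\varsigma>0$ and cover $\mathcal X$ by finitely many closed sets of diameter at most $\varsigma$. In each set that meets $\operatorname{dom}h$, choose a minimizer of $h$. Every $x\in\operatorname{dom}h$ can then be rounded to a point of this finite net within distance $\varsigma$, without increasing $h$.

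Every release is a bounded vector plus a Gaussian of bounded variance, and both bounds are public. Hence there is a finite-valued rounding $[\cdot]$ of releases whose mean square error is always at most $\varsigma^2$.

Consider rules that read rounded releases and choose net points. There are finitely many deterministic such rules. Their mixtures form a simplex on which the EPL of each instance is linear.

It suffices to show that, for every finitely supported prior, some deterministic rule satisfies (7) on average over the prior. Indeed, von Neumann's minimax theorem then gives, for each finite set of instances, a mixture satisfying (7) on all of them. By compactness of the simplex, one mixture satisfies (7) on every instance.

Fix such a prior. Below, $o(1)$ denotes terms that vanish as $\varsigma\to0$, uniformly over priors.

**Step 2: the rule.** A stage starts with a sigma-algebra $\mathcal G_0$ generated by some earlier rounded releases. It is trivial in the first stage. Let $\mathcal G_{t+1}$ be generated by $\mathcal G_0$, all $[Y_i]$, and $[A_0],\dots,[A_t]$. Put $\bar x_t=\mathbb E[x^*\mid\mathcal G_t]$ and $\Phi_t=\Phi(\mathcal G_t)$. The rule takes $y_t$ to be the rounding of $\bar x_t$.

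The next stage starts from the $\mathcal G_t$, $1\le t\le T'$, with the smallest $\Phi_t$. This index is nonrandom. After the last stage, the rule outputs the corresponding rounded posterior mean.

Let $r_0=\sqrt{\Phi_0/\omega}$. By (5) and orthogonality of martingale increments, each of
$$\mathbb E\|x^*-\bar x_t\|^2,\qquad\mathbb E\|\bar x_t-\bar x_0\|^2,\qquad\sum_t\mathbb E\|\bar x_{t+1}-\bar x_t\|^2\tag{9}$$
is at most $r_0^2$.

**Step 3: the error decomposition.** Let $m=T'B$, so that $n/(6N)\le m\le n/(3N)$. Put $H_i=4^{-i}n^2\rho\in[1,n^2\rho]$. Then $\tau(H_i)=C_i/(n\sqrt\rho)$. The noise in $Y_i$ is $\sigma_iZ_i$, where
$$\sigma_i=\beta\,\tau(H_i),\qquad4\le\beta:=\frac{n\sqrt{2(I+1)}}m\le12N^{3/2}.$$

Let $\bar\phi_i=\mathbb E_{s\sim\mathcal P}\phi_i(s)$. We have $\|\phi_i\|\le C_i$, and $\phi_i$ vanishes unless $\|\nabla f(y_0;s)\|>C_{i-1}$. Markov's inequality gives
$$\|\bar\phi_i\|\le2^{1-i}C_i=2\tau(H_i)\sqrt{H_i}\le\tfrac12\sigma_i\sqrt{H_i}.\tag{10}$$
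The residual bias $b=\sum_i\bar\phi_i-\nabla F(y_0)$ satisfies $\|b\|\le2^{-I}C_I\le2\tau(1)$.

Write $[Y_i]=\bar\phi_i+\sigma_iZ_i+\varepsilon_i$. Since $\sum_i\|\phi_i(s)\|\le\|\nabla f(y_0;s)\|$, the Cauchy–Schwarz inequality gives
$$\sum_i\|\varepsilon_i\|_{L^2}\le G_2\sqrt{(I+1)/m}+o(1).\tag{11}$$

Put $\xi_t=A_t-\nabla F(y_t)+\nabla F(y_0)$. Apply (6) to $\mathcal G_{t+1}$ with $y=y_t$ and $v=\sum_i[Y_i]+[A_t]$:
$$\Phi_{t+1}\le\mathbb E\Big\langle\sum_i(\sigma_iZ_i+\varepsilon_i)+b+\xi_t,\ x^*-\bar x_{t+1}\Big\rangle+\tfrac L2\mathbb E\|\bar x_{t+1}-\bar x_t\|^2+o(1).\tag{12}$$
We average (12) over $t$. By (9), the smoothness term contributes at most $Lr_0^2/(2T')\le\Phi_0/8$.

**Step 4: the differences.** The clipping in $A_t$ is almost surely inactive. So $\xi_t$ has mean zero given $(\iota,\mathcal G_t)$, and
$$\mathbb E\|\xi_t\|^2\le\frac{4G_2^2}B+\frac{2dL^2r_0^2}{B^2\rho}+o(1).$$
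It follows that $\mathbb E\langle\xi_t,x^*-\bar x_{t+1}\rangle=\mathbb E\langle\xi_t,\bar x_t-\bar x_{t+1}\rangle$. By Cauchy–Schwarz and (9), the average of these terms is at most
$$\frac{2G_2r_0}{\sqrt m}+\frac{\kappa\sqrt{2d}}{B\sqrt{T'\rho}}\,\Phi_0+o(1)\le\frac{2G_2r_0}{\sqrt m}+\frac{\Phi_0}8+o(1).$$
The last step uses $B\ge n/(6T'N)$, $T'\le5\kappa$ and the hypothesis on $n$.

**Step 5: the anchor noise.** Fix $i$ and $t$. For a random vector $X$, write $X^\circ=X-\mathbb E[X\mid\mathcal G_{t+1}]$, and let $W=Z_i^\circ$. Both $W$ and $x^*-\bar x_{t+1}$ are orthogonal to $\mathcal G_{t+1}$-measurable vectors. Hence
$$\mathbb E\langle\sigma_iZ_i,x^*-\bar x_{t+1}\rangle=\mathbb E\langle\sigma_iW,x^*-\bar x_0\rangle.$$
We show that $W$ is essentially short, and that it is dominated by a Gaussian.

First, $[Y_i]^\circ=0$, so $\sigma_iW=-\bar\phi_i^\circ-\varepsilon_i^\circ$. By (10), $\|\bar\phi_i^\circ\|\le\sigma_i\sqrt{H_i}$. Let $W'=W\mathbf 1\{\|W\|\le2\sqrt{H_i}\}$. When $W'\ne W$, we have $\sigma_i\|W\|\le2\|\varepsilon_i^\circ\|$. Therefore
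$$\mathbb E\langle\sigma_i(W-W'),x^*-\bar x_0\rangle\le2\|\varepsilon_i\|_{L^2}\,r_0.$$

Second, condition on $\mathcal G_0$, which is independent of $Z_i$. For convex $\varphi$, two applications of Jensen's inequality give
$$\mathbb E\varphi(\pm W/2)\le\tfrac12\mathbb E\varphi(\pm Z_i)+\tfrac12\mathbb E\varphi(\mp\mathbb E[Z_i\mid\mathcal G_{t+1}])\le\mathbb E\varphi(Z).$$
Let $\zeta$ be an independent uniform sign and put $U=\zeta W'/2$. Since $\varphi(0)\le\frac12\varphi(W/2)+\frac12\varphi(-W/2)$, we get $\mathbb E\varphi(U)\le\mathbb E\varphi(\zeta W/2)\le\mathbb E\varphi(Z)$. Also $\|U\|^2\le H_i$. Thus $U\in\mathcal U_{H_i}$ conditionally on $\mathcal G_0$.

Now draw $\iota'$ from the posterior given $\mathcal G_0$, conditionally independently of everything else, and let $x'$ be its minimizer. Put $\vartheta=8(I+1)$. The definition of $\psi_{\iota'}$ gives
$$\mathbb E\langle\sigma_iW',x^*-\bar x_0\rangle=\mathbb E\langle\sigma_iW',x^*-x'\rangle\le\frac1\vartheta\Big(\mathbb ED_{\iota'}(x^*)+\mathbb E\psi_{\iota'}(\vartheta\sigma_iW')\Big).$$
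The first expectation on the right is at most $\Phi_0$ by (5). For the second, we use $\psi\ge0$, the conditional independence of $\iota'$ and $U$, and $2\vartheta\beta\le400N^{5/2}$:
$$\mathbb E\psi_{\iota'}(\vartheta\sigma_iW')\le2\,\mathbb E\psi_{\iota'}\big(2\vartheta\beta\,\tau(H_i)U\big)\le2\overline{\mathcal W}.$$
Here $\overline{\mathcal W}$ is the prior mean of $\mathcal W(400N^{5/2})$. Summing over $i$, the anchor noise contributes at most
$$\frac{\Phi_0}8+\frac{\overline{\mathcal W}}4+2r_0\sum_i\|\varepsilon_i\|_{L^2}.$$

**Step 6: conclusion.** By (9), the terms $\sum_i\varepsilon_i+b$ in (12) contribute at most $r_0(\sum_i\|\varepsilon_i\|_{L^2}+2\tau(1))$. By (11) and Young's inequality, all the terms linear in $r_0$ add up to at most
$$r_0\Big(3\sum_i\|\varepsilon_i\|_{L^2}+2\tau(1)+\frac{2G_2}{\sqrt m}\Big)\le\frac{\Phi_0}8+c\,\mathcal E_1+o(1),$$
where $\mathcal E_1:=(N^2G_2^2/n+\tau(1)^2)/\omega$. Altogether,
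$$\min_{1\le t\le T'}\Phi_t\le\tfrac12\Phi_0+\tfrac14\overline{\mathcal W}+c\,\mathcal E_1+o(1).$$

In the first stage,
$$\Phi_0=\mathbb E[F(\bar x_0)-F(x^*)]+\tfrac\omega2\mathbb E\|x^*-\bar x_0\|^2\le4G_2^2/\omega.$$
After $N$ stages, (5) gives $\mathbb E\Delta(\hat x)\le\frac12\overline{\mathcal W}+c\,\mathcal E_1+o(1)$. Choose $\varsigma$, independently of the prior, so that the last term is at most $\mathcal E_1$. Step 1 completes the proof. ∎

### A.7 Proof of Theorem 4

For the fidelity (8) and any distribution with mean $u$,
$$\Delta_u(x)=D(x)-\langle u,x-x^*\rangle+\psi(u).\tag{13}$$
Fix $H$ and $U_0\in\mathcal U_H$, and put $\sigma=\tau(H)/16$. Let $Q_u$ be the law of the output on $n$ samples from $\mathcal P_u$. We may assume that all the risks in the theorem are finite.

Recursively, draw $X_j\sim Q_{\sigma U_j}$ and set $U_{j+1}=\mathbb E[U_j\mid X_j]$. Jensen's inequality shows that $U_j\in\mathcal U_H$ for all $j$. By (13),
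$$\begin{aligned}\mathbb E\Delta_{\sigma U_j}(X_j)&=\mathbb E\psi(\sigma U_j)-\mathbb E\big[\langle\sigma U_{j+1},X_j-x^*\rangle-D(X_j)\big]\\&\ge\mathbb E\psi(\sigma U_j)-\mathbb E\psi(\sigma U_{j+1}).\end{aligned}\tag{14}$$

We show that privacy forces $V_j:=\mathbb E\|U_j\|^2$ to decay. For $u=\sigma U_j$, the outlier probability satisfies
$$p=\Big(\frac{\|U_j\|}{16\sqrt H}\Big)^{k/(k-1)}\frac{\sqrt H}{n\sqrt\rho}\le\frac{\|U_j\|}{16\,n\sqrt\rho}.$$
The data differ from the all-zero data set in $\mathrm{Bin}(n,p)$ places. Lemma 1, convexity of KL and $\rho\le1$ give
$$\mathrm{KL}(Q_u\|Q_0)\le\rho(n^2p^2+np)\le\frac{\|U_j\|^2}{256}+\frac{\|U_j\|}{16}.$$

Since $\mathbb Ee^{\langle v,U_j\rangle}\le e^{\|v\|^2/2}$ for every $v$, the Donsker–Varadhan inequality gives
$$\mathrm{KL}\big(\mathrm{law}(U_j\mid X_j)\,\|\,\mathrm{law}(U_j)\big)\ge\sup_v\big\{\langle v,U_{j+1}\rangle-\tfrac12\|v\|^2\big\}=\tfrac12\|U_{j+1}\|^2.$$
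The expectation of the left side is the mutual information of $U_j$ and $X_j$. This is at most $\mathbb E\,\mathrm{KL}(Q_{\sigma U_j}\|Q_0)$. Hence
$$V_{j+1}\le\frac{V_j}{128}+\frac{\sqrt{V_j}}8\le\frac{\max\{V_j,1\}}7.$$

Sum (14) over $j<\ell$ and use $\psi(u)\le\|u\|^2/(2\omega)$. For every $\ell\ge1$, this yields
$$\max_{j<\ell}\mathbb E\Delta_{\sigma U_j}(X_j)\ge\frac1\ell\Big(\mathbb E\psi(\sigma U_0)-\frac{\sigma^2}{2\omega}\max\{7^{-\ell}H,\tfrac17\}\Big).\tag{15}$$
Take $\ell=N$, so that $7^{-\ell}H\le1$, and use $\sigma\le\tau(1)/16$. The supremum over $H$ and $U_0$ gives the theorem.

We also verify the remark following the theorem. Let $x_u$ be the minimizer under $\mathcal P_u$. By (13), the perturbed instance has
$$\psi_u(v)=\psi(u+v)-\psi(u)-\langle v,x_u-x^*\rangle.$$
Every member of $\mathcal U_H$ has mean zero. Convexity therefore gives $\mathcal W_u(a)\le\frac12\psi(2u)+\frac12\mathcal W(2a)$. Under each prior in the theorem, $\mathbb E\psi(2u)\le\mathcal W(1/8)$. ∎

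### A.8 Proof of Theorem 5

Let $\|\cdot\|_\diamond$ be the largest column norm in the group case and the operator norm in the nuclear case. Then
$$\partial g(x)=\{v:\|v\|_\diamond\le\lambda,\ \langle v,x\rangle=g(x)\}.$$

**Upper bound.** Optimality gives $-\nabla F(x^*)=v+\theta x^*$ with $v\in\partial g(x^*)$ and $\theta\ge0$. Since $\langle v,x^*\rangle\ge0$, we have $\|v\|\le G$.

Let $r$ be the number of column norms, respectively singular values, of $v$ that exceed $\lambda/2$. Then $d_1r\le4d_\lambda$. Let $E$ be the subspace of matrices that vanish on those columns, respectively annihilate the corresponding left and right singular vectors. Its codimension is at most $2d_1r$. Projection onto $E$ does not increase $\|\cdot\|_\diamond$.

If $w\in E$ and $\|w\|_\diamond\le\lambda/2$, then $\|v\pm w\|_\diamond\le\lambda$. So $\langle v\pm w,x^*\rangle\le g(x^*)=\langle v,x^*\rangle$, which forces $\langle w,x^*\rangle=0$. Thus $v\pm w\in\partial g(x^*)$, and $w\in\mathcal K$.

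In both cases, Gaussian concentration gives
$$\Pr\big(\|Z\|_\diamond>2\sqrt{d_1}+t\big)\le d_2e^{-t^2/2}.$$
Take $t=\sqrt{6\log d}$ and use $\mathbb E\|Z\|^4\le3d^2$. For $\nu\le\lambda/(7\sqrt{d_1+\log d})$, the Cauchy–Schwarz inequality gives
$$\delta(\nu)\le2d_1r+\mathbb E\big[\|Z\|^2\mathbf 1\{\|Z\|_\diamond>\lambda/(2\nu)\}\big]\le8d_\lambda+\sqrt3\le10d_\lambda.$$

If $d_\lambda=d$, then $\bar\delta\le d_\lambda$ trivially. Otherwise $\tau(10d_\lambda)\le\tau(d_\lambda)=\lambda\epsilon/\sqrt{d_1}$, and the hypothesis puts $\nu=M\tau(10d_\lambda)$ in the range above. In either case $\bar\delta\le10d_\lambda$. Also
$$n\ge n\sqrt\rho\ge\sqrt{d_\lambda}/\epsilon\ge M\kappa^{3/4}\sqrt{10d_\lambda}.$$
Hence Theorem 2(b) applies.

**Lower bound.** Now let $r=\min\{d_2,\lfloor G^2/(64\lambda^2)\rfloor\}$, and let $V$ be the space of matrices supported on the first $r$ columns. Its dimension $H=d_1r$ lies in $[d_\lambda/128,d_\lambda]$.

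Let $x^\sharp\in V$ have $r$ columns of norm $\lambda/\omega$, chosen orthogonal in the nuclear case. Use (8) with $\mu=2\omega x^\sharp$. We have $\|x^\sharp\|\le G/(8\omega)$ and $\omega x^\sharp\in\partial g(x^\sharp)$, so $x^*=x^\sharp$ under $\mathcal P_0$. Moreover, $\|\omega x-\mu\|\le G/2$ on $\mathcal X$. Thus every distribution with $\mathbb E\|s\|^k\le(G/2)^k$ gives an admissible instance.

For $y\in V$,
$$g(x^\sharp+y)\le\lambda\sqrt r\,\|x^\sharp+y\|=\omega\|x^\sharp\|\,\|x^\sharp+y\|\le g(x^\sharp)+\omega\langle x^\sharp,y\rangle+\tfrac\omega2\|y\|^2.$$
Hence $D(x^\sharp+y)\le\omega\|y\|^2$ when $\|y\|\le G/(8\omega)$. Choosing $y=u/(2\omega)$ gives
$$\psi(u)\ge\frac{\|u\|^2}{4\omega}\qquad\text{for }u\in V,\ \|u\|\le G/4.\tag{16}$$

Let $U_0$ be the conditional expectation of $Z$ given the signs of its coordinates in $V$. Then $U_0\in\mathcal U_H$, it takes values in $V$, and $\|U_0\|^2=2H/\pi$. Apply (15) with $\ell=1$ and with $G/2$ in place of $G_k$. By (16), the minimax EPL is at least
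$$\frac{\sigma^2H}{2\omega}\Big(\frac1\pi-\frac17\Big)\gtrsim\frac{G^2\epsilon^2}\omega.$$

Finally, fix a unit vector $e\in V$. Consider the two distributions on $\{\pm Ge/2\}$ with means $\pm u$, where $u=Ge/(8\sqrt n)$. Their $n$-fold products have KL divergence at most $3/16$, and hence total variation distance at most $1/2$. By (13) and (16), $\Delta_u+\Delta_{-u}\ge\|u\|^2/(2\omega)$ pointwise. The two expected losses therefore sum to at least $\|u\|^2/(4\omega)\gtrsim G^2/(\omega n)$. Combining the two lower bounds completes the proof. ∎
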